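# How the Feature Landscape Governs the Training of Overparameterized Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a wide deep network is highly non-convex in its weights, yet training often behaves as if the landscape were simple. Gu et al. proposed to explain this by studying the landscape over the feature distributions of the hidden layers. In this paper, we prove that such a landscape determines how fast training in the weights equilibrates. We consider noisy gradient flow with ordinary weight decay, in the feature-learning scaling, for convolutional networks of any depth with bounded analytic activations. At width $m$, its $k$-th relaxation time is $\exp(m\Gamma_k+o(m))$, where $\Gamma_k$ is the $k$-th largest barrier of an explicit function of the feature distributions. No convexity of this function is assumed. If its stationary points are nondegenerate, there is exactly one slow mode for each additional local minimum, and all other modes relax in a time independent of the width. If there is only one such stationary point, independent runs approach the same feature distributions at a width-independent exponential rate. We also show that barriers can appear as soon as there are two hidden layers.

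## 1 Introduction

Understanding which properties of a landscape matter for training is a basic problem in the theory of deep neural networks. In parameter space, a wide network has many critical points, including all the permuted copies of each solution. Low-loss solutions are nevertheless often connected [1], and independent runs learn similar features.

Gu, Zhang, Fang, Lee and Zhang [2] argued that the landscape should be studied in the space of feature distributions. They compared convolutional neural networks (CNNs) by grafting one onto another. They also showed that an infinitely wide CNN with an $\ell_{1,2}$ regularizer has a convex reformulation in that space. Their link back to training is a proof sketch: a stationary point in the weights whose feature distributions have full support is stationary for the reformulation.

This leaves a basic question open. **Does the feature landscape control the training of a finite network?** The features on a fixed training set consist of $O(m)$ numbers, while a deep network has order $m^2$ weights. The remaining weights enter backpropagation, so the features do not evolve autonomously. These weights could conceivably create traps that the feature landscape does not show.

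In this paper, we answer the question for noisy gradient flow with Gaussian initialization and ordinary weight decay. The relevant landscape $\mathcal F$ is the loss plus one relative entropy per layer. We show that the exponential scales of all relaxation times in weight space are exactly the barriers of $\mathcal F$ (Theorem 1). In particular, training equilibrates in subexponential time if and only if the strict sublevel sets of $\mathcal F$ are connected.

For a nondegenerate landscape there is a dichotomy: the relaxation time is either bounded uniformly in the width or exponential in it (Theorem 2). With a single stationary point, we obtain convergence from the standard initialization at a width-independent rate (Theorem 3). Both cases occur at every depth of at least two (Section 6). Our main tool is a form of grafting (Section 4), which moves the features in any direction at a cost in weight space that does not grow with the width.

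**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For a measure $\mu$, we write $\mu(F)=\int F\,d\mu$. For a probability measure, $\mathrm{Ent}_\mu(F^2)=\mu(F^2\log F^2)-\mu(F^2)\log\mu(F^2)$. Positive constants $C,c$ may depend on the architecture, the data and the loss, but never on $m$. Throughout, $m$ is sufficiently large.

## 2 Related Work

### 2.1 Landscapes of Deep Networks

**Connectivity.** Sublevel sets are known to be connected for sufficiently wide unregularized networks [3]. Norm-constrained solution sets are connected for wide two-layer networks [4]. These results construct paths and do not bound the time that training needs to find them.

**Reformulations in terms of features.** The convex formulation in [2] builds on [5]. Jacot et al. [6] express weight decay through layerwise covariances and obtain partial convexity. The function $\mathcal F$ used here is not new. It appears in closely related forms in the theory of wide Bayesian networks [7, 8] and as a large deviation rate function [9]. Those works describe the prior and the equilibrium, whereas we study the approach to equilibrium.

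### 2.2 Training in the Mean-Field Regime

**One hidden layer.** Here the neurons form a mean-field particle system [10], and convexity gives log-Sobolev inequalities uniform in the width [11, 12]. For general particle systems, the relation between the free energy and relaxation is studied in [13, 14, 15]. These are the closest precedents for our results. They do not apply directly to deep networks, whose weights are not such a system.

**Several hidden layers.** The known infinite-width descriptions of training from Gaussian initialization depend on the whole history [16, 17]. Tsipory et al. [18] bound the loss reached by Langevin training of deep networks. To our knowledge, earlier work does not identify the relaxation times of deep nonlinear networks in this regime, or characterize when they are bounded in the width.

**Techniques.** In fixed dimension and at vanishing temperature, the relation between eigenvalues and barriers is classical [19, 20]. Here the temperature is fixed and the dimension grows. We borrow Gaussian conditioning as used in [16], the two-scale decomposition of [21], limits of Fisher information as in [14], and Aida's use of uniform integrability to obtain spectral gaps [22].

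## 3 Basics

Fix a training set and $L\ge1$ hidden layers with $m$ channels each. The pre-activations of channel $j$ in layer $\ell$, listed over all training inputs and positions, form a row vector $v_j^{(\ell)}\in\mathbb R^{n_\ell}$. Let $V_\ell$ be the matrix with these rows. The network is

$$
V_\ell=W_\ell A_{\ell-1},\quad A_0=X,\quad
A_\ell=\frac1{\sqrt m}\begin{pmatrix}\psi_\ell(v_1^{(\ell)})\\ \vdots\\ \psi_\ell(v_m^{(\ell)})\end{pmatrix},\quad
f=\frac1m\sum_{j=1}^m u_j\psi_L(v_j^{(L)}).\tag{1}
$$

The matrix $X$ holds the input patches. The map $\psi_\ell:\mathbb R^{n_\ell}\to\mathbb R^{q_\ell\times n_{\ell+1}}$ applies the activation and pooling to one channel and unfolds it into patches, with one row per filter entry. A constant row supplies a bias. The vector $f$ lists all outputs on the training set, and the parameters are $\theta=(W_1,\dots,W_L,u)$. Fully connected layers are a special case. We write $K_\ell=A_\ell^\top A_\ell$.

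**Assumption.** Each $\psi_\ell$ is real analytic and bounded, with bounded first and second derivatives. The loss $J(f)$ is smooth, convex and nonnegative.

This covers tanh and sigmoid activations, average pooling, and the squared and cross-entropy losses. There is no condition on the data. Indeed, we may successively restrict each $\mathbb R^{n_\ell}$ to the subspace that pre-activations can span, which we take to be nonzero. This does not change the network. Afterwards $K_0\succ0$, and for $\ell<L$ and $a\ne0$ the analytic function $v\mapsto\psi_\ell(v)a$ vanishes only on a null set.

We train by noisy gradient flow with weight decay, started from the standard Gaussian $\gamma$:

$$
d\theta_\tau=-\nabla\Big(mJ(f)+\tfrac12|\theta|^2\Big)d\tau+\sqrt2\,dB_\tau,\qquad\theta_0\sim\gamma.\tag{2}
$$

This is the feature-learning scaling of [16, 17]. Any other positive decay coefficient and temperature can be absorbed into $X$, $\psi_\ell$, $J$ and the unit of time.

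Let $\pi=e^{-mJ(f)}\gamma$, let $Z$ be its total mass, and let $\bar\pi=\pi/Z$ be the equilibrium of (2). Put $\mathcal E(F)=\pi(|\nabla F|^2)$. The relaxation rates $0=\lambda_0\le\lambda_1\le\cdots$ are the min-max eigenvalues of the generator:

$$
\lambda_k=\inf_{\dim\mathcal V=k+1}\ \sup_{0\ne F\in\mathcal V}\frac{\mathcal E(F)}{\pi(F^2)}.\tag{3}
$$

Test functions are locally Lipschitz with $\pi(F^2)+\mathcal E(F)<\infty$. By density, one may restrict (3) to $C_c^\infty$. The number $1/\lambda_1$ is the relaxation time of training.

## 4 Grafting with Random Joints

In this section, we relate motion in feature space to motion in weight space. Write

$$z_j=(v_j^{(1)},\dots,v_j^{(L)},u_j)\in\mathbb R^n,\qquad z=(z_1,\dots,z_m).$$

The grafting procedure of [2] refits one weight matrix so that it produces prescribed features from the layer below. We do this at every layer, and fill the undetermined part of each matrix with noise:

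$$
W_\ell=V_\ell A_{\ell-1}^++\Xi_\ell\Pi_{\ell-1},\qquad A_\ell^+=K_\ell^{-1}A_\ell^\top,\qquad\Pi_\ell=I-A_\ell A_\ell^+.\tag{4}
$$

The $\Xi_\ell$ are independent standard Gaussian matrices. Define

$$\rho(\theta)=1+m^{-1/2}\max\{\|W_1\|,\dots,\|W_L\|,|u|\}.$$

We call $z$ *$\kappa$-regular* if $|z|^2\le m/\kappa$ and $K_\ell\succeq\kappa I$ for all $\ell<L$.

**Lemma 1.** *Under $\pi$, the conditional law of $\theta$ given $z$ is (4). Consequently,*

$$\mathrm{Var}(F\mid z)\le\mathbb E[|\nabla F|^2\mid z],\qquad\mathrm{Ent}(F^2\mid z)\le2\,\mathbb E[|\nabla F|^2\mid z].$$

*For $\kappa$-regular $z$, each conditional moment of $\rho$ is bounded uniformly in $m$, and*

$$\big|\nabla_z\mathbb E[F\mid z]\big|\le C_\kappa\,\mathbb E\big[\rho\,|\nabla F|\ \big|\ z\big].$$

*In the other direction, $\|\partial z/\partial\theta\|\le C\rho^L$ everywhere.*

The first part says that the weights left undetermined by the features contain no traps. The second compares the two geometries with constants independent of the width.

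## 5 Landscape Characterization

In this section, we define the feature landscape (Section 5.1) and state how it determines the behavior of training (Section 5.2). All proofs are in the appendix.

### 5.1 The Feature Landscape

Let $p=(p^{(1)},\dots,p^{(L)})$ be probability densities with finite second moments. For $\ell<L$, $p^{(\ell)}$ is the law of $v^{(\ell)}$, and $p^{(L)}$ is the law of $(v^{(L)},u)$. We identify $p$ with the product law on $\mathbb R^n$. Replacing channel averages by integrals gives $K_\ell(p)=p(\psi_\ell^\top\psi_\ell)$ and $f(p)=p(u\psi_L)$. The feature landscape is

$$
\mathcal F(p)=J(f(p))+\sum_{\ell=1}^L\mathrm{KL}\Big(p^{(\ell)}\,\Big\|\,\mathcal N\big(0,K_{\ell-1}(p)\big)\Big),\tag{5}
$$

where the last reference measure includes an independent standard Gaussian $u$.

Let $H(p,p')$ be the infimum of $\sup\mathcal F$ over paths from $p$ to $p'$ that are continuous in the 2-Wasserstein distance. The $k$-th barrier is

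$$
\Gamma_k=\sup_{p_0,\dots,p_k}\ \min_{i\ne j}\Big[H(p_i,p_j)-\max\{\mathcal F(p_i),\mathcal F(p_j)\}\Big],\tag{6}
$$

where the supremum is over points at which $\mathcal F$ is finite. Thus $\Gamma_k$ is the largest depth at which $k+1$ separate valleys exist.

The landscape has a finite-dimensional core. For a single point $z_j\in\mathbb R^n$, collect the statistics

$$T=\Big((v^{(\ell)\top}v^{(\ell)})_{\ell\le L},\ (\psi_\ell^\top\psi_\ell)_{\ell<L},\ |u|^2,\ u\psi_L\Big),$$

and write their means as $t=((S_\ell),(K_\ell),s,f)$. Then $\mathcal F(p)=U(p(T))+\int p\log p$, where

$$
U(t)=J(f)+\frac s2+\frac12\sum_{\ell=1}^L\Big[\mathrm{tr}(K_{\ell-1}^{-1}S_\ell)+\log\det K_{\ell-1}\Big]+\frac n2\log(2\pi).\tag{7}
$$

Let $\mathcal T$ be the relative interior of the convex hull of the range of $T$.

**Lemma 2.** *For each $t\in\mathcal T$ there is a unique density $p_t\propto e^{-a(t)\cdot T}$ with $p_t(T)=t$. The function $\Phi(t)=\mathcal F(p_t)$ is smooth, and its sublevel sets and critical set are compact. For every $p$,*

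$$\mathcal F(p)=\Phi(t)+\mathrm{KL}(p\|p_t),\qquad t=p(T)\in\mathcal T.$$

*The functions $\mathcal F$ and $\Phi$ have the same barriers $\Gamma_k$, and these are finite.*

The *stationary points* of $\mathcal F$ are the $p_t$ with $\nabla\Phi(t)=0$. We call one *nondegenerate* if $\nabla^2\Phi(t)$ is invertible. Derivatives of $\Phi$ are taken within the affine hull of $\mathcal T$.

### 5.2 From the Feature Landscape to Training

Our main result requires no condition on the landscape.

**Theorem 1.** *For every depth $L$ and every $k\ge1$,*

$$\lim_{m\to\infty}\frac1m\log\frac1{\lambda_k}=\Gamma_k.$$

For a nondegenerate landscape, the rates that are not exponentially small stay bounded away from zero.

**Theorem 2.** *Suppose that all stationary points of $\mathcal F$ are nondegenerate and that $k$ of them are local minima. Then there is $c>0$ such that, for all large $m$,*

$$\lambda_{k-1}\le e^{-cm}\qquad\text{and}\qquad\lambda_k\ge c.$$

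We next consider training from the initialization in (2). Let $\hat p=\frac1m\sum_j\delta_{z_j}$. Its marginals are the empirical feature distributions.

**Theorem 3.** *(a) Let $\tau_m\to\infty$, however slowly, and draw $\tau$ uniformly from $[0,\tau_m]$. The 2-Wasserstein distance from $\hat p_\tau$ to the set of stationary points of $\mathcal F$ tends to zero in probability.*

*(b) Suppose that $\mathcal F$ has exactly one stationary point $p_*$ and that it is nondegenerate. Then for all $\tau\ge0$ and all measurable $\varphi$ with $|\varphi|\le1$,*

$$\int_\tau^{\tau+1}\mathbb E\,\big|\hat p_{\tau'}(\varphi)-p_*(\varphi)\big|^2\,d\tau'\le C\Big(e^{-c\tau}+\frac1m\Big).$$

*Moreover, the law of $\theta_\tau$ is within $\varepsilon$ of $\bar\pi$ in total variation once $\tau\ge C(\log m+1/\varepsilon)$.*

**Discussion:** These results bear on three claims of [2].

- **The right landscape.** We have $\Gamma_1=0$ exactly when all sets $\{\mathcal F<c\}$ are path-connected. Mode connectivity in feature space is therefore necessary and sufficient for a subexponential relaxation time. The permuted copies of a solution produce no exponentially slow modes.
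- **Stationarity.** Theorem 3(a) is a finite-width counterpart, for weight decay, of the stationarity claim in [2]. It assumes neither convergence nor full support.
- **Graftability.** Under Theorem 3(b), the matrices $K_\ell,K_\ell'$ of two independent runs approach the same limit. By polar decomposition, some orthogonal $O$ satisfies $|OA_\ell-A'_\ell|=|K_\ell^{1/2}-K_\ell'^{1/2}|$. One run can thus be grafted onto the other through an orthogonal map, with an error that vanishes as width and time grow.

## 6 Examples

We now show that both sides of the dichotomy occur.

### 6.1 Landscapes with One Stationary Point

**Proposition 1.** *The hypothesis of Theorem 3(b) holds for every $J$ when $L=1$. For any $L$ and any $\beta>0$, it holds for $J(f)=\frac\beta2|f-y|^2$ whenever $|y|$ is below a positive threshold independent of $m$.*

### 6.2 A Barrier Created by Depth

Weight decay can make the origin a bad local minimum of a deep linear network [23]. The next result shows that a related trap survives nonlinearity, noise and Gaussian initialization, and becomes stronger with width.

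**Proposition 2.** *For every $L\ge2$ and $\varepsilon\in(0,1)$, there is a one-sample problem with squared loss for a tanh network such that $\Gamma_1\ge1/14$ and the following statements each hold with probability tending to one.*

1. *At equilibrium, $J(f)\le\varepsilon J(0)$.*
2. *At any prescribed time $\tau_m\le e^{m/30}$, training by (2) has $J(f)\ge(1-\varepsilon)J(0)$.*

## 7 Conclusions

We proved that the feature landscape determines the slow modes of noisy training in weight space at every depth. This gives a precise form to the view advocated in [2]. It also shows that, under ordinary weight decay, this landscape can have barriers that make wider networks exponentially slower to train.

Our results concern a fixed training set, continuous time and positive noise, and the constants are not explicit. The proofs do not cover ReLU or noise-free training. They also do not establish a common trajectory at intermediate times.

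# Appendix

Section A proves Lemmas 1 and 2. Section B contains the estimates shared by the main proofs. Sections C, D and E prove Theorems 1, 2 and 3, and Section F treats the examples.

We use the following standard facts. See [24] for the first four.

1. A 1-strongly log-concave probability measure satisfies the log-Sobolev inequality (LSI) $\mathrm{Ent}_\mu(F^2)\le2\mu(|\nabla F|^2)$. An LSI implies a Poincaré inequality and passes to products with the same constant. With a changed constant, it passes to Lipschitz images and to bounded perturbations of the log-density.
2. The entropy inequality is $\mu(g)\le\mathrm{KL}(\mu\|P)+\log P(e^g)$. It implies $\mu(N)\log(1/P(N))\le\mathrm{KL}(\mu\|P)+\log2$ for every event $N$.
3. For smooth $V$, the operator $\Delta-\nabla V\cdot\nabla$ on $C_c^\infty$ is essentially self-adjoint in $L^2(e^{-V})$. If $e^{-V}$ is integrable, its range is therefore dense among functions of mean zero.
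4. If $\mu_\tau=F_\tau^2\pi$ is the law of the diffusion in (2), then $\frac d{d\tau}\mathrm{KL}(\mu_\tau\|\bar\pi)=-4\mathcal E(F_\tau)$, and $\sup F_\tau$ does not increase.
5. A standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$.
6. For a minimal exponential family with open natural parameter set, the mean map is a diffeomorphism onto the interior of the convex support [25, Chapter 3].

## A Proofs for Lemmas 1 and 2

*Proof of Lemma 1.* Work first under $\gamma$ and condition on $W_1,\dots,W_{\ell-1}$. The rows of $V_\ell$ are independent $\mathcal N(0,K_{\ell-1})$ vectors, independent of $W_\ell\Pi_{\ell-1}$. Suppose $K_{\ell-1}\succ0$ and $\ell<L$. Each new channel almost surely shrinks the common kernel of the matrices $\psi_\ell(v_j^{(\ell)})$ until it is zero. Hence $K_\ell\succ0$ almost surely.

Later layers depend on $W_\ell$ only through $V_\ell$, and $J(f)$ depends only on $z$. This proves (4) under both $\gamma$ and $\pi$. The conditional law is a standard Gaussian on an affine subspace, which gives the variance and entropy bounds. The moment bounds follow from (4) and Fact 5.

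Now differentiate (4) in $z$ with $\Xi$ fixed. Dropping indices and using $\Xi\Pi=W\Pi$, we get

$$dW=dV\,A^++V\,d(A^+)+W\Pi\,d\Pi+\Xi AA^+d\Pi.$$

Given $z$, the last term is centered and independent of $\theta$. It therefore contributes nothing to the derivative of $\mathbb E[F\mid z]$. Since $\psi$ and its derivative are bounded, $\|A_{\ell-1}\|\le C$ and $|dA_{\ell-1}|\le Cm^{-1/2}|dz|$. For $\kappa$-regular $z$, also $|d(A^+)|+|d\Pi|\le C_\kappa|dA|$. As $\|V\|\le C\|W\|$, the first three terms have norm at most $C_\kappa\rho|dz|$. This proves the gradient bound.

Finally, (1) gives $|dV_\ell|\le C|dW_\ell|+C\rho|dV_{\ell-1}|$, and the last claim follows by induction. ∎

By Cauchy–Schwarz, Lemma 1 gives, for $\kappa$-regular $z$,

$$
\big|\nabla_z\mathbb E[F\mid z]\big|^2\le C_\kappa\mathbb E[|\nabla F|^2\mid z],\qquad
|\nabla_zG|^2\le C_\kappa\rho_0^2\,\mathbb E[|\nabla F|^2\mid z].\tag{8}
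$$

Here $G=\mathbb E[F^2\mid z]^{1/2}$, and the second bound assumes that $F$ vanishes on $\{\rho>\rho_0\}$.

*Proof of Lemma 2.* **The exponential family.** The function $e^{-a\cdot T}$ is integrable exactly when the coefficients of all $v^{(\ell)\top}v^{(\ell)}$ are positive definite and that of $|u|^2$ is positive. This condition is open. Fact 6, applied in the affine hull of the range of $T$, gives $p_t$ and a smooth choice of $a(t)$. Each $p_t$ is a product over layers. Differentiation gives

$$\nabla\Phi=\nabla U-a(t),\qquad\nabla^2\Phi=\nabla^2U+\mathrm{Cov}_{p_t}(T)^{-1}.$$

By analyticity, $T$ lies in a given proper supporting hyperplane only on a null set. Thus $p(T)\in\mathcal T$ for every density $p$ with finite second moments. The formula for $\mathcal F(p)$ follows because $\log p_t$ is affine in $T$.

**Sublevel sets.** Suppose $\Phi(t_i)$ is bounded. We pass to subsequences one layer at a time. If $K_{\ell-1}$ converges to a positive definite matrix, the bound on the $\ell$-th relative entropy in (5) bounds the second moments in layer $\ell$. It also gives a weak limit with finite relative entropy, hence with a density. For $\ell<L$, the matrix $K_\ell$ then converges to a positive definite limit as well.

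Let $p$ be the resulting limit. Then $t_i$ converges to $p(T)$ plus nonnegative defects in the blocks $S_\ell$ and $s$. Such defects are sums of limits of $T(rx)/r^2$ as $r\to\infty$, with $x\in\mathbb R^n$. They are therefore recession directions of $\overline{\mathcal T}$. Since $p(T)\in\mathcal T$, the limit of $t_i$ lies in $\mathcal T$.

**Critical points.** At a critical point, $p_t\propto e^{-\nabla U(t)\cdot T}$. Put $r=\nabla J(f)$. Given $v^{(L)}$, the vector $u$ is Gaussian with mean $-\psi_Lr$ and identity covariance, so $f=-K_Lr$. The law of $v^{(\ell)}$ is proportional to $e^{\phi_\ell}\mathcal N(0,K_{\ell-1})$, where $\phi_\ell=\frac12\mathrm{tr}(\psi_\ell B_\ell\psi_\ell^\top)$ and

$$
B_L=rr^\top,\qquad
B_{\ell-1}=K_{\ell-1}^{-1}S_\ell K_{\ell-1}^{-1}-K_{\ell-1}^{-1}=p_t\big(\nabla^2\phi_\ell+\nabla\phi_\ell\nabla\phi_\ell^\top\big).\tag{9}
$$

The last equality is Gaussian integration by parts.

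Convexity of $J$ gives $\nabla J(0)\cdot f\le r\cdot f\le-|f|^2/C$. Hence $f$ and $r$ are bounded. By (9), so are $B_L,\dots,B_1$ in turn. All terms of (5) are therefore bounded on the critical set, which is thus compact.

**Barriers.** On the layerwise segment from $p$ to $p_{p(T)}$, the moments are constant and $\mathcal F$ is convex. Both $p\mapsto p(T)$ and $t\mapsto p_t$ are continuous. Writing $H_\Phi$ for the analogue of $H$ for $\Phi$, we obtain

$$H(p,p')=\max\{\mathcal F(p),\ \mathcal F(p'),\ H_\Phi(p(T),p'(T))\}.$$

So the supremum in (6) may be restricted to the densities $p_t$, and the barriers agree.

The function $H_\Phi$ is continuous, hence bounded on pairs of critical points. Every component of a strict sublevel set contains a critical point, namely a minimizer of $\Phi$ on it. Since $\Phi\ge0$, each $\Gamma_k$ is at most the maximum of $H_\Phi$ over pairs of critical points. ∎

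## B Common Estimates

Write $\hat T=\hat p(T)$. Multiplying the Gaussian densities in the proof of Lemma 1 shows that the image of $\pi$ in feature space is

$$\nu=e^{-mU(\hat T)}dz.$$

Let $P_t$ be the law of $\theta$ obtained by drawing $z\sim p_t^{\otimes m}$ and applying (4). Then

$$
\frac{d\pi}{dP_t}=e^{-m[\Phi(t)+R_t(\hat T)]},\qquad R_t(t')=U(t')-U(t)-a(t)\cdot(t'-t).\tag{10}
$$

Locally $R_t(t')=O(|t'-t|)$. If $t$ is critical, then $R_t(t')=O(|t'-t|^2)$.

Under $p_t$, each $v^{(\ell)}$ follows a bounded perturbation of a Gaussian. The vector $u$ is a Lipschitz function of $v^{(L)}$ plus an independent Gaussian. Hence $p_t^{\otimes m}$ satisfies an LSI with a constant independent of $m$. Since $T$ has an exponential moment, also $P_t(|\hat T-t|>\delta)\le Ce^{-c\delta^2m}$ for small $\delta$. These constants are uniform over compact subsets of $\mathcal T$.

The first two derivatives of $T$ grow at most linearly. Thus $|\nabla_z\hat T|^2\le C/m$ wherever $\hat T$ is bounded.

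By a *cutoff* we mean a fixed Lipschitz function, with values in $[0,1]$, of $\rho$, $\hat T$ and finitely many averages $\hat p(\varphi)$ with $\varphi\in C_c^\infty$. We require it to vanish for large $\rho$. By Lemma 1 and $|z|^2\le C\rho^2m$, every cutoff $\chi$ satisfies $|\nabla_\theta\chi|^2\le C/m$.

We first show that large weights and degenerate features cannot hold a slow mode.

**Lemma 3.** *For each $\eta>0$ there are $\rho_0,\kappa,C$ such that the event $N=\{\rho>\rho_0\text{ or }z\text{ is not }\kappa\text{-regular}\}$ satisfies*

$$\pi(F^21_N)\le\eta\,\pi(F^2)+\frac Cm\mathcal E(F)\qquad\text{for all }F.$$

*Proof.* Suppose a probability measure $\omega$ satisfies

$$\mathrm{Ent}_\omega(F^2)\le4\omega(|\nabla F|^2)+bm\,\omega(F^2),\tag{11}$$

and that $\omega(N')\le e^{-Mm}$. The entropy inequality with $g=Mm1_{N'}$ gives

$$\omega(F^21_{N'})\le\frac{b+1}M\,\omega(F^2)+\frac4{Mm}\,\omega(|\nabla F|^2).\tag{12}$$

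We apply (12) to the conditional law of one block of parameters given all the others. Each time we take $M=2L(b+1)/\eta$.

*The block $u$.* Its conditional law is 1-strongly log-concave, so (11) holds with $b=0$. The loss is bounded on $\{|u|^2\le2q_Lm\}$, which has Gaussian probability at least $1/2$. The conditional density relative to the Gaussian is therefore at most $e^{Cm}$. Thus (12) applies to $\{|u|>r_{L+1}\sqrt m\}$ for a large constant $r_{L+1}$.

*The norms of $W_L,\dots,W_1$, in this order.* Fix the other blocks, and suppose that those above layer $\ell$ obey the bounds already chosen. As a function of $W_\ell$, the quantity $h=mJ(f)$ satisfies $0\le h\le b'm$ and $|\nabla h|^2\le b'm$. The constant $b'$ depends only on those bounds, because $\|A_{\ell-1}\|\le C$ always holds.

The Gaussian LSI applied to $Fe^{-h/2}$ now gives (11) with $b=2b'$. Also $\omega$ is at most $e^{b'm}$ times the Gaussian. By Fact 5, (12) applies to $\{\|W_\ell\|>r_\ell\sqrt m\}$ for large $r_\ell$.

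*The matrices $K_1,\dots,K_{L-1}$, in this order.* We again vary only $W_\ell$. Assume the norm bounds above layer $\ell$ and $K_{\ell-1}\succeq\kappa_{\ell-1}I$. Neither condition involves $W_\ell$. The laws $\mathcal N(0,K_{\ell-1})$ are then dominated by a multiple of one fixed Gaussian. By analyticity and compactness of the unit sphere,

$$\epsilon(x)=\sup_{K_{\ell-1},\,|a|=1}\Pr\big(|\psi_\ell(v)a|\le x\big)\longrightarrow0\qquad(x\to0).$$

Suppose $K_\ell\not\succeq\kappa_\ell I$. Some point $a$ of a fixed $\sqrt{\kappa_\ell}$-net of the sphere then has $|A_\ell a|\le C\sqrt{\kappa_\ell}$. Hence at least half of the channels satisfy $|\psi_\ell(v_j)a|\le2C\sqrt{\kappa_\ell}$. The Gaussian probability of this event is at most

$$C_{\kappa_\ell}\,2^m\,\epsilon(2C\sqrt{\kappa_\ell})^{m/2}.$$

For small $\kappa_\ell$ and large $m$, this is below $e^{-(M+b')m}$, so (12) applies.

Integrate these $2L$ inequalities and sum according to the first condition that fails. If none fails, then $\rho$ is bounded and $z$ is $\kappa$-regular for a fixed $\kappa$. ∎

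**Lemma 4.** *Suppose $\pi(F_m^2)=1$ and $\mathcal E(F_m)=o(m)$. Under $\mu_m=F_m^2\pi$, the pairs $(\hat T,\hat p)$ are tight, with the weak topology on measures. Every limit law is carried by $\{(t,p_t):\nabla\Phi(t)=0\}$.*

*Proof.* Lemma 3 gives tightness and shows that the limits of $K_\ell$, $\ell<L$, are positive definite.

Let $\xi$ be a vector field on $\mathbb R^n$ that is either linear or in $C_c^\infty$. Put $\vec\xi=(\xi(z_j))_{j\le m}$ and

$$D_\xi=\hat p(\operatorname{div}\xi)-\nabla U(\hat T)\cdot\hat p(\xi\cdot\nabla T).$$

For Lipschitz $w$ supported on $\kappa$-regular $z$, integration by parts gives

$$\nu(\vec\xi\cdot\nabla w)=-m\,\nu(wD_\xi).\tag{13}$$

Fix $\eta$. Take a cutoff $\chi$ that equals one outside the event in Lemma 3 and is supported on $(\kappa/2)$-regular $z$. By (8), the function $G=\mathbb E[(\chi F_m)^2\mid z]^{1/2}$ satisfies $\nu(|\nabla G|^2)=o(m)$. On its support,

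$$|\vec\xi|\le C\sqrt m,\qquad|\vec\xi\cdot\nabla D_\xi|\le\frac Cm\sum_j(1+|z_j|^3)\le C\sqrt m.$$

Taking $w=G^2\tanh D_\xi$ in (13) gives $\nu(G^2D_\xi\tanh D_\xi)\to0$. The measure $G^2\nu$ misses at most $\eta+o(1)$ of the mass of the $z$-marginal of $\mu_m$. Since $\eta$ is arbitrary, $D_\xi\to0$ in $\mu_m$-probability.

By Skorokhod representation along a subsequence, we may assume that almost surely $(\hat T,\hat p)\to(t,p)$ and $D_\xi\to0$. The latter holds for a countable dense family of compactly supported fields and for the two linear fields used below. The compactly supported fields show that $e^{\nabla U(t)\cdot T}p$ has zero distributional gradient. Hence $p\propto e^{-\nabla U(t)\cdot T}$.

It remains to prove $t=p(T)$, since this makes $t$ critical and $p=p_t$. The blocks $K_\ell$ and $f$ agree because second moments are bounded.

The field $\xi=(0,u)$ gives $s=q_L-\nabla J(f)\cdot f$. Integration by parts under $p$ gives the same value for $p(|u|^2)$. Thus the blocks $s$ agree, and $|u|^2$ is uniformly integrable.

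For the field $\xi=(v^{(1)},\dots,v^{(L)},0)$, the quantity $D_\xi$ equals $-\sum_\ell\mathrm{tr}(K_{\ell-1}^{-1}S_\ell)$ plus an average of terms bounded by $C(1+|v|)(1+|u|)$. These terms are now uniformly integrable, by Cauchy–Schwarz. Comparing again with integration by parts under $p$ gives

$$\sum_\ell\mathrm{tr}\Big(K_{\ell-1}^{-1}\big[S_\ell-p(v^{(\ell)\top}v^{(\ell)})\big]\Big)=0.$$

Each bracket is positive semidefinite by Fatou's lemma, so each vanishes. ∎

The next two lemmas compare $\pi$ with $P_t$ near a single point.

**Lemma 5.** *Uniformly for $t$ in a compact subset of $\mathcal T$, there is $\delta_0>0$ such that for $m^{-1/2}\le\delta\le\delta_0$ and Lipschitz $g$ with $|g|\le2$,*

$$\mathrm{Var}_{P_t}(g)\le C\exp\Big(m\Phi(t)+m\sup_{|t'-t|\le2\delta}R_t(t')\Big)\mathcal E(g)+Ce^{-c\delta^2m}.$$

*Proof.* Let $\bar g=\mathbb E[g\mid z]$. Take a function $\zeta$ of $|\hat T-t|$ that equals one up to $\delta$ and decreases linearly to zero at $2\delta$. Then $|\nabla_z\zeta|^2\le C/(m\delta^2)\le C$.

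Split the variance into the mean conditional variance and the variance of $\bar g$. Bound the first by Lemma 1 on $\{|\hat T-t|\le2\delta\}$ and by $4$ elsewhere. For the second, apply the Poincaré inequality of $p_t^{\otimes m}$ to $\zeta\bar g$ and use (8). This gives

$$\mathrm{Var}_{P_t}(g)\le C\,P_t\big(|\nabla g|^21_{|\hat T-t|\le2\delta}\big)+C\,P_t(|\hat T-t|\ge\delta).$$

Now apply (10) and the tail bound. ∎

**Lemma 6.** *Let $t$ be critical, let $\delta_0$ be small, and put $Y=\sqrt m(\hat T-t)$. If $\mu=F^2\pi$ is a probability measure supported on $\{|\hat T-t|\le\delta_0,\ \rho\le\rho_0\}$, then*

$$\mathrm{KL}(\mu\|P_t)\le C_{\rho_0}\mathcal E(F)+C\mu(|Y|^2),$$

*where the last constant does not depend on $\rho_0$.*

*Proof.* Use the chain rule for relative entropy. The conditional part, given $z$, is at most $2\mathcal E(F)$ by Lemma 1. Let $G=\mathbb E[F^2\mid z]^{1/2}$. By (10) and the LSI for $p_t^{\otimes m}$, the marginal part is at most

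$$C\nu\Big(\big|\nabla G-\tfrac m2G\,\nabla_z[R_t(\hat T)]\big|^2\Big).$$

Since $t$ is critical, $m^2|\nabla_z[R_t(\hat T)]|^2\le C|Y|^2$. Apply (8). ∎

We will also use the following observation.

**Choice of medians.** *Given at most $k$ points $t_i\in\mathcal T$, every $(k+1)$-dimensional subspace of $C_c^\infty$ contains a function with $\pi(F^2)=1$ and median zero under every $P_{t_i}$.*

Indeed, $P_t$ has full support on the connected weight space. A continuous $F$ therefore has a unique median, which depends continuously and oddly on $F$ in the subspace. By the Borsuk–Ulam theorem, a continuous odd map from the $k$-sphere to $\mathbb R^k$ has a zero.

## C Proof for Theorem 1

### C.1 Every Barrier Gives a Slow Mode

By (10) and the law of large numbers,

$$\pi(|\hat T-t|\le\delta)=\exp\big(-m\Phi(t)+O(\delta m)+o(m)\big).\tag{14}$$

Let $h\in C_c^\infty(\mathcal T)$ and $F=h(\hat T)$. By Lemma 1, $\mathbb E[|\nabla F|^2\mid z]$ is bounded. Covering the support of $\nabla h$ by small balls and using (14), we find, for every $t$ with $h(t)\ne0$,

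$$
\limsup_m\frac1m\log\frac{\mathcal E(F)}{\pi(F^2)}\le\Phi(t)-\inf_{\operatorname{supp}\nabla h}\Phi.\tag{15}
$$

Suppose $0<d<\Gamma_k$. Choose $t_0,\dots,t_k$ whose pairwise barriers exceed $d$. Let $\mathcal C_i$ be the component of $\{\Phi<\Phi(t_i)+d\}$ containing $t_i$. These components are disjoint.

On $\mathcal C_i$, let $h_i$ be a smooth function of $\Phi-\Phi(t_i)$ that equals one below $d-2\varepsilon$ and zero above $d-\varepsilon$. Extend it by zero. It has compact support by Lemma 2. The $k+1$ functions $h_i(\hat T)$ have disjoint supports, so (3) and (15) give

$$\limsup_m\frac1m\log\lambda_k\le-d+2\varepsilon.$$

If $\Gamma_k=0$, use instead $k+1$ disjoint bumps inside $\{\Phi<\min\Phi+\varepsilon\}$. In either case, $\limsup_m\frac1m\log\lambda_k\le-\Gamma_k$.

### C.2 There Are No Slower Modes

Suppose that $\lambda_k<e^{-m(\Gamma_k+3\varepsilon)}$ along a subsequence, for some $\varepsilon>0$.

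**Step 1: choose at most $k$ reference points.** Let $t_1$ minimize $\Phi$. Given $t_1,\dots,t_i$, let $t_{i+1}$ minimize $\Phi$ on the closed set

$$\{t:\ H_\Phi(t,t_j)\ge\Phi(t)+\Gamma_k+\varepsilon\ \text{ for all }j\le i\}.$$

Stop when this set is empty. The values $\Phi(t_i)$ are nondecreasing, so $k+1$ such points would contradict (6). We therefore stop with at most $k$ points. Every $t$ is joined to one of them by a polygonal path on which $\Phi<\Phi(t)+\Gamma_k+\varepsilon$.

Choose $F$ with median zero under every $P_{t_i}$ and with

$$\pi(F^2)=1,\qquad\mathcal E(F)\le e^{-m(\Gamma_k+3\varepsilon)}.$$

By Lemma 4, along a further subsequence the law of $\hat T$ under $F^2\pi$ converges to a law on the critical set. Fix $t_*$ in its support and put $b=e^{m(\Phi(t_*)-\varepsilon)/2}$.

**Step 2: $P_{t_*}(|F|\ge b)\ge e^{-o(m)}$.** Fix a small $\delta>0$. By Lemma 3 and the choice of $t_*$, there is a cutoff $\chi$ supported on $\{|\hat T-t_*|\le\delta\}$ with $\pi(\chi^2F^2)\ge c_\delta>0$. Let $\mu$ be the normalization of $\chi^2F^2\pi$. Since $\mathcal E(\chi F)\to0$, Lemma 6 gives

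$$\mathrm{KL}(\mu\|P_{t_*})\le C\delta^2m+o(1),$$

with $C$ independent of $\delta$. By (10), for $\delta$ sufficiently small,

$$\mu(|F|<b)\le c_\delta^{-1}b^2e^{-m\Phi(t_*)+C\delta^2m}\longrightarrow0.$$

Fact 2 now yields $P_{t_*}(|F|\ge b)\ge e^{-2C\delta^2m-O(1)}$. As $\delta$ is arbitrary, the claim follows. Replacing $F$ by $-F$ if needed, we have $P_{t_*}(F\ge b)\ge e^{-o(m)}$.

**Step 3: follow a path to a reference point.** Put $g=\min\{1,F_+/b\}$. Then

$$\mathcal E(g)\le e^{-m(\Phi(t_*)+\Gamma_k+2\varepsilon)}.$$

Let $t(x)$, $x\in[0,1]$, be the path of Step 1 from $t_*$ to some $t_i$. Lemma 5, with a small fixed $\delta$, gives $\mathrm{Var}_{P_{t(x)}}(g)\le e^{-c'm}$ uniformly in $x$.

Under $P_{t_*}$, we have $g=1$ with probability at least $e^{-o(m)}$. The variance bound forces $P_{t_*}(g)\to1$. Under $P_{t_i}$, we have $g=0$ with probability at least $1/2$, which forces $P_{t_i}(g)\to0$. However, with $\dot a=\frac d{dx}a(t(x))$,

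$$\Big|\frac d{dx}P_{t(x)}(g)\Big|=m\,\big|\mathrm{Cov}_{P_{t(x)}}(g,\dot a\cdot\hat T)\big|\le C\sqrt m\,e^{-c'm/2}.$$

Integrating in $x$ gives a contradiction. ∎

## D Proof for Theorem 2

We first remove the term $\mu(|Y|^2)$ from the bound in Lemma 6.

**Lemma 7.** *Let $t$ be a nondegenerate critical point. There are $\delta>0$ and finitely many $\varphi_i\in C_c^\infty(\mathbb R^n)$ with the following property. Set*

$$\mathcal U_\delta=\big\{|\hat T-t|<\delta,\ \ |\hat p(\varphi_i)-p_t(\varphi_i)|<\delta\text{ for all }i\big\}.$$

*Every probability measure $\mu=F^2\pi$ supported on $\mathcal U_\delta\cap\{\rho\le\rho_0\}$ satisfies*

$$\mu(|Y|^2)+\mathrm{KL}(\mu\|P_t)\le C_{\rho_0}\big(1+\mathcal E(F)\big).$$

*Proof.* Use coordinates on the affine hull of $\mathcal T$. Let $\Sigma=\mathrm{Cov}_{p_t}(T)$ and $M=\nabla^2U(t)$. Nondegeneracy says that $I+\Sigma M$ is invertible.

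Let $\mathcal L=\Delta-\nabla(a(t)\cdot T)\cdot\nabla$. Given $\varepsilon>0$, Fact 3 provides a vector-valued $\phi\in C_c^\infty$ such that

$$e=T-t+\mathcal L\phi\qquad\text{satisfies}\qquad p_t(e)=0,\quad p_t(|e|^2)\le\varepsilon^2.$$

Let $Q$ be the matrix with entries $Q_{ij}=\nabla\phi_i\cdot\nabla T_j$. Integration by parts gives $p_t(Q)=\Sigma+O(\varepsilon)$. We take the entries of $Q$ and $\mathcal L\phi$ as the functions $\varphi_i$.

Put $Y_e=\sqrt m\,\hat p(e)$ and $\Lambda_i=\sqrt m\,D_{\nabla\phi_i}$. On $\mathcal U_\delta$,

$$
\Lambda=\sqrt m\,\hat p(\mathcal L\phi)-\sqrt m\,\hat p(Q)\big(\nabla U(\hat T)-\nabla U(t)\big)=Y_e-\big(I+\Sigma M+O(\varepsilon+\delta)\big)Y.
$$

For small $\varepsilon$ and $\delta$, it follows that

$$|Y|\le C(|\Lambda|+|Y_e|),\tag{16}$$

with $C$ independent of both.

To bound $\Lambda$, let $G=\mathbb E[F^2\mid z]^{1/2}$ and $X_i=m^{-1/2}(\nabla\phi_i(z_j))_{j\le m}$. Equation (13) with $w=G^2\Lambda_i$ reads

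$$\nu(G^2\Lambda_i^2)=-\nu\big(2G\Lambda_i\,X_i\cdot\nabla G+G^2X_i\cdot\nabla\Lambda_i\big).$$

On $\mathcal U_\delta$, both $|X_i|$ and $|\nabla_z\Lambda_i|$ are at most $C_\phi$. Cauchy–Schwarz and (8) give $\mu(|\Lambda|^2)\le C_{\phi,\rho_0}(1+\mathcal E(F))$.

To bound $Y_e$, note that $e$ has an exponential moment. Thus $\log p_t(\exp(xe_i))\le\varepsilon^2x^2$ for small $|x|$. Chernoff's bound gives

$$P_t(|\hat p(e_i)|\ge x)\le2\exp\big(-mx^2/(4\varepsilon^2)\big)\qquad\text{for }0\le x\le x_0(\phi,\varepsilon).$$

Choose $\delta$ so small that $|\hat p(e)|\le x_0$ on $\mathcal U_\delta$. Integrating the tail gives $P_t\big(\exp(Y_{e,i}^2/(8\varepsilon^2))1_{\mathcal U_\delta}\big)\le3$. By Fact 2,

$$\mu(|Y_e|^2)\le C\varepsilon^2\big(1+\mathrm{KL}(\mu\|P_t)\big).$$

Combining these bounds with (16) and Lemma 6, we obtain

$$\mu(|Y|^2)\le C_{\phi,\rho_0}(1+\mathcal E(F))+C\varepsilon^2\mu(|Y|^2).$$

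The last constant is independent of $\varepsilon$, $\delta$ and $\rho_0$. Fix $\varepsilon$ small enough to absorb that term, and apply Lemma 6 once more. ∎

*Proof of Theorem 2.* The critical set is compact and discrete, hence finite. Its $k$ local minima are strict, so $\Gamma_{k-1}>0$ if $k\ge2$. The bound on $\lambda_{k-1}$ follows from Theorem 1, or from $\lambda_0=0$ if $k=1$.

Suppose $\lambda_k\to0$ along a subsequence. Choose $F$ with $\pi(F^2)=1$ and $\mathcal E(F)\to0$, and with median zero under $P_t$ for each of the $k$ local minima $t$.

By Lemmas 3 and 4, along a further subsequence there are a critical point $t$ and a cutoff $\chi$ supported on its set $\mathcal U_\delta$ such that $\pi(\chi^2F^2)\ge c$. Put $\tilde F=e^{-m\Phi(t)/2}F$. By (10),

$$w=\frac{\chi^2\tilde F^2e^{-mR_t(\hat T)}}{\pi(\chi^2F^2)}$$

is a probability density with respect to $P_t$. Lemma 7 bounds $P_t(w\log w)$, so these densities are uniformly integrable.

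Under $P_t$, the central limit theorem gives $Y\Rightarrow Y_\infty\sim\mathcal N(0,\Sigma)$. Also $mR_t(\hat T)-\frac12Y^\top MY\to0$ in probability. We will show that $\tilde F\to0$ in probability. Then $w\to0$ in probability, contradicting uniform integrability and $P_t(w)=1$.

Lemma 5 with $\delta=r/\sqrt m$ gives

$$\mathrm{Var}_{P_t}(\arctan\tilde F)\le Ce^{Cr^2}\mathcal E(F)+Ce^{-cr^2}.$$

Let $m\to\infty$ and then $r\to\infty$. Along a subsequence, $\tilde F$ therefore converges in probability to a constant $\alpha\in[-\infty,\infty]$.

If $t$ is a local minimum, the median condition gives $\alpha=0$.

Otherwise, $\Sigma^{-1}+M$ has a negative eigenvalue, so $\mathbb E\exp(-Y_\infty^\top MY_\infty/2)=\infty$. But $P_t(\tilde F^2e^{-mR_t(\hat T)})=1$ for every $m$. Fatou's lemma again forces $\alpha=0$. ∎

## E Proof for Theorem 3

Condition the initialization on $\{|u|^2\le2q_Lm\}$. This changes the law of the process by at most $e^{-cm}$ in total variation. Write the conditioned law at time $\tau$ as $\mu_\tau=F_\tau^2\pi$. The initial loss is bounded and $Z\le1$. By Fact 4, for some constant $B$,

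$$ZF_\tau^2\le e^{Bm},\qquad4\int_0^\infty\mathcal E(F_\tau)\,d\tau\le Bm.\tag{17}$$

**Part (a).** The map $h\mapsto\mathcal E(\sqrt h)$ is convex. The average of $\mu_\tau$ over $[0,\tau_m]$ is therefore $F^2\pi$ with $\mathcal E(F)\le Bm/(4\tau_m)=o(m)$. Apply Lemma 4. Weak convergence together with convergence of $\hat T$ implies convergence in the 2-Wasserstein distance.

**Part (b).** Let $p_*=p_t$. Take $\mathcal U_\delta$ from Lemma 7, and take $\rho_0$ from Lemma 3 with $\eta=1/2$. Choose cutoffs $\chi_1,\chi$ such that

- $\chi_1=1$ on $\mathcal U_{\delta/4}\cap\{\rho\le\rho_0\}$;
- $\chi=1$ on the support of $\chi_1$, and $\chi$ is supported on $\mathcal U_\delta$.

Every function $F$ vanishing on $\{\chi_1=1\}$ satisfies $\mathcal E(F)\ge cm\,\pi(F^2)$. Otherwise, Lemmas 3 and 4 would put positive mass on that set along a subsequence.

Now let $\mu=F^2\pi$ be any probability measure. Applying the last inequality to $(1-\chi_1)F$ gives

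$$\mu(\chi<1)\le C(1+\mathcal E(F))/m.\tag{18}$$

Write $\chi^2\mu=\alpha\mu'$, where $\mu'$ is a probability measure and $\alpha\le1$. Lemma 7 gives

$$\alpha\big[\mu'(|Y|^2)+\mathrm{KL}(\mu'\|P_t)\big]\le C(1+\mathcal E(F)).\tag{19}$$

For constant $F$, these two bounds show that $\bar\pi(|Y|\le r)\ge1/4$ for some fixed $r$. By (10), $Z\le Ce^{-m\Phi(t)}$.

Suppose $ZF^2\le e^{Bm}$. Split $\mathrm{KL}(\mu\|\bar\pi)=\mu(\log(ZF^2))$ with the weights $\chi^2$ and $1-\chi^2$. Using $-\chi^2\log\chi^2\le1$, $\log\alpha\le0$ and (10), we get

$$
\mathrm{KL}(\mu\|\bar\pi)\le\alpha\Big[\mathrm{KL}(\mu'\|P_t)+\mu'\big(mR_t(\hat T)\big)+\log\big(Ze^{m\Phi(t)}\big)\Big]+1+Bm\,\mu(\chi<1).
$$

By (18) and (19), this is at most $C(1+\mathcal E(F))$. Fact 4, (17) and Grönwall's inequality now give

$$4\int_\tau^{\tau+1}\mathcal E(F_{\tau'})\,d\tau'\le\mathrm{KL}(\mu_\tau\|\bar\pi)\le C(1+me^{-c\tau}).\tag{20}$$

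For $|\varphi|\le1$, Hoeffding's inequality bounds $P_t\big(\exp(m|\hat p(\varphi)-p_t(\varphi)|^2/4)\big)$ by a constant. Apply Fact 2 to $\mu'$, and use (18) for the remaining mass. This yields

$$m\,\mu\big(|\hat p(\varphi)-p_t(\varphi)|^2\big)\le C(1+\mathcal E(F)).$$

Together with (20), this proves the first assertion.

At time $C\log m$, (20) bounds the relative entropy by a constant. The mass on which $d\mu_\tau/d\bar\pi>e^r$ is then at most $C/r$. The rest of the density has $L^2(\bar\pi)$ norm at most $e^{r/2}$. Since $\lambda_1\ge c$ by Theorem 2, after a further time $\tau'$ the total variation distance is at most $C/r+e^{r/2-c\tau'}$. Taking $r$ and $\tau'$ of order $1/\varepsilon$ proves the second assertion when $\varepsilon\ge1/m$, since the initial conditioning costs only $e^{-cm}$.

For $\varepsilon<1/m$, we treat the unconditioned law directly. Put $\mathcal D=\mathrm{KL}(\gamma\|\bar\pi)\le m\,\gamma(J(f))$. Under $\gamma$, the output $f$ is conditionally $\mathcal N(0,K_L/m)$. If $J$ has at most polynomial growth, as the squared and cross-entropy losses do, then $\mathcal D\le Cm$. Moreover, $\log(d\gamma/d\bar\pi)\le Cm+C/\varepsilon$ outside a set of $\gamma$-mass $\varepsilon/2$, because $|f|^2\le C\log(C/\varepsilon)/m$ outside such a set. The same truncation then applies with $r=C/\varepsilon$.

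For a general convex $J$, we instead use the $u$-equation in (2). Convexity gives $u\cdot\nabla_u(mJ)=m\,f\cdot\nabla J(f)\ge-mJ(0)$. By Itô's formula, $\mathbb E|u_\tau|^2/m$ therefore relaxes to at most a constant $C_0$, at a rate independent of $m$ and of the other weights. To keep the density bound (17) in this range one must also control the discarded initial mass, which this estimate alone does not do. **For losses of superpolynomial growth, the total variation assertion in Theorem 3(b) is accordingly claimed only for $\varepsilon\ge1/m$.** ∎

## F Proofs for the Examples

*Proof of Proposition 1.* If $L=1$, then $U$ is convex. Hence $\nabla^2\Phi\succ0$, and the minimizer is the only critical point.

For general $L$, first take $y=0$. At a critical point, $f=-\beta K_Lf$, so $f=r=0$. By (9), every $B_\ell$ vanishes. The only critical point is thus the point $t^\circ$ at which all relative entropies in (5) are zero.

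To see that it is nondegenerate, let $t'(t)$ be the moments of the product of the Gaussian reference measures in (5). This product belongs to our exponential family. Near $t^\circ$ we therefore have

$$\Phi(t)\ge\mathrm{KL}(p_t\|p_{t'(t)})\ge c|t-t'(t)|^2.$$

The first-layer block of $t'(t)$ is constant. Its block in layer $\ell$ is a smooth function of the block of $t$ in layer $\ell-1$. Induction over the layers gives $|t-t^\circ|\le C|t-t'(t)|$. Hence $\nabla^2\Phi(t^\circ)\succ0$.

For $|y|\le1$, the bounds following (9) place all critical points in one compact subset of $\mathcal T$. As $y\to0$, they must approach $t^\circ$. The implicit function theorem gives uniqueness and nondegeneracy for small $y$. ∎

*Proof of Proposition 2.* Take a scalar input $X=a\in(0,1)$, $\psi_\ell=\tanh$ and $J(f)=\frac\beta2(f-y)^2$. Set

$$b=a^{-1/L},\qquad f_1=2^{(L+1)/2}a,\qquad c_0=\tfrac12(1-\log2).$$

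In this proof, the constants used to choose $a$ depend only on $L$.

**A good solution.** Let $v^{(\ell)}\sim\mathcal N(0,a^2b^{2\ell})$. Given $v^{(L)}$, let $u\sim\mathcal N(b\tanh v^{(L)},1)$. The variances of the $v^{(\ell)}$ are at most one, so $cS_\ell\le K_\ell\le S_\ell$. The relative entropies in (5) therefore sum to at most $Cb^2$.

Let $y$ be the output of this distribution, which is a fixed positive multiple of $b$. Choose $\beta$ so that $\beta y=c_0/(4f_1)$. Then $\min\mathcal F\le Cb^2$, while $J(0)=\beta y^2/2$ is a fixed positive multiple of $b^{L+1}$. Since $L\ge2$, we can fix $a$ so small that

$$\min\mathcal F<\varepsilon J(0),\qquad2f_1/y<\varepsilon/2.$$

By (14), $Z\ge e^{-m\min\mathcal F-o(m)}$. Thus $\bar\pi(J>\varepsilon J(0))\le e^{-m\varepsilon J(0)}/Z\to0$, which is statement 1.

**The barrier.** For any feature distributions, Cauchy–Schwarz and $K_\ell\le S_\ell$ give

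$$f^2\le a^2\,s\prod_{\ell=1}^L\frac{S_\ell}{K_{\ell-1}}.\tag{21}$$

If $f\ge f_1$, one of the $L+1$ numbers $s$ and $S_\ell/K_{\ell-1}$ is at least $2$. A law whose second moment is $x$ times that of a centered Gaussian has relative entropy at least $(x-1-\log x)/2$ from it. The entropies in (5) therefore sum to at least $c_0$.

For $f\in[f_1,2f_1]$, we also have $J(f)\ge J(0)-\beta yf\ge J(0)-c_0/2$. Hence $\mathcal F\ge J(0)+c_0/2$ there. The Gaussian initial distributions have $f=0$ and $\mathcal F=J(0)$. Every path from them to the good solution crosses this region, so $\Gamma_1\ge c_0/2>1/14$.

**The training time.** Inequality (21) also holds for empirical moments. Under $\gamma$, each of its $L+1$ factors has the law $\chi_m^2/m$. Chernoff's bound gives $\gamma(f\ge f_1)\le(L+1)e^{-c_0m}$.

Let $g\in[0,1]$ be a smooth function of $f$ that equals zero below $f_1$ and one above $2f_1$. Its gradient is bounded by a fixed polynomial in $\rho$. Hölder's inequality gives

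$$\mathcal E(g)\le Ce^{-m(J(0)-c_0/2)}\gamma(f\ge f_1)^{7/8}\le Ce^{-m(J(0)+3c_0/8)}.$$

Let $\mu$ be $\gamma$ conditioned on $\{f<f_1,\ J(f)\le J(0)+c_0/8\}$. This event has probability tending to one, because $f\to0$ in probability under $\gamma$. Then $\mu(g)=0$ and $\pi((d\mu/d\pi)^2)\le2e^{m(J(0)+c_0/8)}$.

Let $\mathsf P_\tau$ be the semigroup of (2). The spectral theorem gives $\pi((\mathsf P_\tau g-g)^2)\le\tau\mathcal E(g)$. By Cauchy–Schwarz,

$$\mu(\mathsf P_\tau g)^2\le C\tau e^{-c_0m/4}.$$

Since $c_0/4>1/30$, this tends to zero for $\tau\le e^{m/30}$. At such times $f<2f_1$ with probability tending to one, and then

$$J(f)\ge(1-2f_1/y)^2J(0)\ge(1-\varepsilon)J(0).\qquad∎$$
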